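# How Many Resumptions Does a Query Need? Treedepth and Grounding under Weakly-Sticky Datalog±

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weakly-sticky (WS) Datalog± is an ontology language that combines joins in rule bodies with unbounded invention of values. Milani, Calì and Bertossi answer conjunctive queries under WS programs by a terminating chase that is resumed once for every variable of the query. We show that the number of resumptions is governed by the treedepth $t$ of the graph of the query's existential variables. For single-head rules of arity at most $w$, we prove the following. *(1)* A number of resumptions that depends only on $w$ and $t$ suffices, however many variables and constants the query has. *(2)* A class of queries over a finite schema needs boundedly many resumptions under every WS rule set, uniformly in the database, exactly when its cores have bounded treedepth. *(3)* The bound is a tower of exponentials, and a fixed sticky rule set forces a tower of height $t-3$. A tower also appears in the exponent of the size of any instance that answers all these queries. *(4)* If no rule combines infinite-rank values from different atoms, the worst case for fixed $w\ge2$ drops to $\Theta(\ell^{w-1})$, where $\ell$ is the number of variables on a longest path of the graph.

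## 1 Introduction

Datalog± languages describe ontologies by existential rules, also called tuple-generating dependencies (TGDs). The consequences of a database under such rules are generated by the *chase*, which invents labelled nulls for unknown values and may run forever. *Weakly-sticky (WS)* rules [4] admit polynomial-time answering of conjunctive queries (CQs) in data complexity, although their chase can be infinite. They include the sticky rules and the weakly-acyclic rules [5].

Milani, Calì and Bertossi [15] gave a bottom-up algorithm for WS programs, called GroundWS. It runs the chase, but discards a new atom if the atom maps homomorphically to one already derived. When nothing more can be added, it *freezes* the nulls, so that they count as constants, and *resumes*. It does so $M_q$ times, where $M_q$ is the number of variables of the query $q$.

For example, take a database of $\mathit{staff}$ atoms and the rules

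$$\mathit{staff}(X)\to \mathit{emp}(X),\qquad \mathit{emp}(X)\to\exists Y\,\mathit{mentor}(X,Y),\qquad \mathit{mentor}(X,Y)\to \mathit{emp}(Y).$$

From $\mathit{staff}(\mathit{ann})$, the first run derives $\mathit{emp}(\mathit{ann})$ and $\mathit{mentor}(\mathit{ann},\zeta_1)$. It discards $\mathit{emp}(\zeta_1)$, which maps to $\mathit{emp}(\mathit{ann})$. Each resumption then adds one more mentor. Now compare

$$q_1\leftarrow \mathit{mentor}(\mathit{ann},Y_1),\ \mathit{mentor}(Y_1,Y_2),\ \dots,\ \mathit{mentor}(Y_{n-1},Y_n),\ \mathit{emp}(Y_n),$$

$$q_2(X_1,\dots,X_n)\leftarrow \mathit{mentor}(X_1,Y_1),\ \mathit{emp}(Y_1),\ \dots,\ \mathit{mentor}(X_n,Y_n),\ \mathit{emp}(Y_n).$$

Both queries have $n$ existential variables, and neither has a redundant atom. The first needs $n$ resumptions, while the second needs one.

The difference matters because every resumption can raise the size of the grounding to a power. It also matters for the off-line use proposed in [15], where a grounding is computed once and then serves all queries up to some number of variables. We therefore ask: *which queries can be answered after a bounded number of resumptions, and what is the bound?*

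The answer is given by *treedepth* [16], which is bounded on a class of graphs exactly when the length of their paths is bounded. Our contributions are as follows.

1. For rules of arity at most $w$ and queries of treedepth at most $t$, a number of resumptions depending only on $w$ and $t$ suffices (Theorem 1). For fixed rules and fixed $t$, one grounding of polynomial size thus answers all these queries, and answering them is polynomial in the query and the data together.
2. No weaker condition works. For every finite schema there is one WS rule set under which every minimal query needs, on some database, as many resumptions as its longest path has edges (Theorem 2).
3. The bound of Theorem 1 is a tower of height $t+1$, topped by a polynomial in $w$ and $t$. Five sticky rules force a tower of height $t-3$ (Theorem 3). Neither another way of materializing the answers nor first-order rewriting avoids a tower. Under the same five rules, query answering is NP-hard at treedepth $\log^*|q|+O(1)$.
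4. The tower is caused by rules that pair nulls from different atoms. Without such rules, $\binom{\ell+w-2}{w-1}$ resumptions suffice, where $\ell$ is the number of variables on a longest path. This is tight up to a factor depending on $w$ (Theorem 4).

Resumption was introduced by Leone et al. [12] for shy programs, and was later extended beyond WS programs [2, 14]. In all these works, the bound on the resumptions counts the variables of the query. We know of no earlier structural bound.

The shape of queries has been studied for other ontology languages. Treewidth characterizes fixed-parameter tractability under guarded rules of bounded arity [1]. Tree-shaped queries are NP-hard for a fixed OWL 2 QL ontology [3], so Theorem 1 cannot be expected to extend to treewidth.

We use several known ideas. Sticky positions, and the recording of how the terms of an atom descend from each other, are due to Gogacz and Marcinkowski [7]. Nešetřil and Ossona de Mendez [16] proved that coloured graphs of bounded treedepth retract onto subgraphs of bounded size. Together with [15], this already gives a bound for constant-free Boolean queries over a fixed schema. It gives none for queries such as $q_2$, so we apply their argument to an auxiliary structure that forgets predicates, constants and answer variables. The use of cores in Theorem 2 follows Grohe [9]. The iterated addressing in Theorem 3 is in the tradition of non-elementary lower bounds such as [6]. Theorem 4 rests on a bound for weak colouring numbers [10].

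The body of the paper gives proof sketches. Complete proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Basic definitions

A *rule* has a conjunction of atoms as its body and a single atom as its head. It may contain constants. Head variables that also occur in the body form the *frontier*, and the other head variables are *existential*. A *program* $\mathcal P=(\Sigma,D)$ consists of a finite set of rules and a finite database. We write $w$ for the maximum arity in $\Sigma$, and $\alpha[i]$ for the $i$-th argument of an atom $\alpha$.

CQs may contain constants. For an instance $I$, the set $q(I)$ consists of the tuples of constants that answer $q$ in $I$. The set $\mathit{ans}(q,\mathcal P)$ consists of the tuples that do so in every model of $\mathcal P$. A CQ is a *core* if every homomorphism to itself that fixes its constants and answer variables is a permutation. Every CQ is equivalent to a core.

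The *graph of $q$* has the existential (non-answer) variables of $q$ as vertices. Two of them are adjacent if they occur in a common atom. An *elimination forest* is a rooted forest on these vertices in which, of any two adjacent vertices, one is an ancestor of the other. The *treedepth* $\mathrm{td}(q)$ is the least height of such a forest, counted in vertices. Let $\ell(q)$ be the number of vertices on a longest simple path of the graph. Then $\mathrm{td}(q)\le \ell(q)<2^{\mathrm{td}(q)}$ [16].

Logarithms are binary. We put $\mathrm{tow}(0,x)=x$, $\mathrm{tow}(j+1,x)=2^{\mathrm{tow}(j,x)}$ and $\mathrm{tow}(j)=\mathrm{tow}(j,1)$.

### 2.2 Weakly-Sticky programs

The *marked* body variables form the least set with the following two properties. A body variable that is missing from the head of its rule is marked. If a marked variable occurs at position $\pi$ of some body, then every body variable that occurs at $\pi$ in the head of its own rule is marked. We call a position *sticky* if no marked variable occurs at it in any body.

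The *dependency graph* [5] has the positions as vertices. From each body position of a frontier variable, it has an edge to each head position of that variable, and a *special* edge to each position of an existential variable of the rule. The *rank* of a position is the supremum of the number of special edges on the paths that end in it.

A set $\Sigma$ is *sticky* if no marked variable is repeated in a body. It is *WS* if every marked variable that is repeated in a body occurs in that body at a position of finite rank.

### 2.3 Chase and Grounding

We use the Skolem chase $C$ of $\mathcal P$ [13]. A *trigger* is a rule $\sigma$ together with a homomorphism $\theta$ of its body. It produces the atom $\theta(\mathit{head}(\sigma))$, in which an existential variable $Z$ receives the null $f_{\sigma,Z}(\bar s)$, where $\bar s$ lists the values of the frontier. It is well known that $\mathit{ans}(q,\mathcal P)=q(C)$.

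The atom in which a null $s$ is created is its *birth atom* $b(s)$, and we say that $s$ is *born* in it. The *depth* of a term is its nesting depth, with constants at depth $0$. The nulls born in an atom have the same depth, and all its other terms have smaller depth.

A term is *rigid* if it is a constant, or a null that occurs at a finite-rank position of its birth atom. All other nulls are *loose*.

**Proposition 1.** *Let $\mathcal P$ be WS.*

*(a) All terms at finite-rank positions of $C$ are rigid. If a rule has an existential variable at a finite-rank position, its frontier takes only rigid values. For fixed $\Sigma$, the number of rigid terms in $C$ is polynomial in $|D|$.*

*(b) A variable at a sticky position of a body also occurs at a sticky position of the head. A repeated body variable either occurs at a sticky position of the head or takes only rigid values.*

*(c) If a null $s$ occurs in $\alpha\in C$, then every null at a sticky position of $b(s)$ occurs in $\alpha$.*

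GroundWS computes instances $D=G_{-1}\subseteq G_0\subseteq G_1\subseteq\cdots\subseteq C$. Let $F_j$ consist of the rigid terms and the terms of $G_{j-1}$. Phase $j$ proceeds as follows.

1. Start from $G_{j-1}$.
2. Choose a trigger on the current instance. Add the atom it produces, unless a homomorphism that fixes $F_j$ maps this atom to one that has already been derived.
3. Repeat Step 2 until no trigger adds an atom. The result is $G_j$.

Thus $G_k$ is the minimal model of the ground program obtained after $k$ resumptions. Frozen nulls are never returned in answers.

This description settles two details that [15] treats informally. A rule creates nulls once for each value of its frontier. A null born at a finite-rank position is fixed from then on, as in [14]. Our results hold for every order of the triggers.

The atoms added in phase $j$ are pairwise non-isomorphic over $F_j$, so there are at most $(|F_j|+w)^w$ of them per predicate. For fixed $\Sigma$ and $k$, the instance $G_k$ is therefore computed in polynomial time. Our upper bounds use the following consequence of Step 3.

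> **(S)** For every trigger $(\sigma,\theta)$ on $G_j$, some homomorphism that fixes $F_j$ maps $\theta(\mathit{head}(\sigma))$ into $G_j$.

We write $\mathrm{res}(q,\Sigma)$ for the least $k$ such that $q(G_k)=\mathit{ans}(q,(\Sigma,D))$ for every database $D$ and every order of the triggers. The bound of [15] is $\mathrm{res}(q,\Sigma)\le M_q$.

## 3 Grounding for Queries of Bounded Treedepth

In this section we take a match of a query in $C$ and rebuild it inside the grounding. The match may contain a long chain of nulls, each born from the previous one. We will reproduce only those steps of the chain on which the query depends.

Let $g$ be a map on a set $N$ of loose nulls, extended by the identity on rigid terms. An atom $\gamma$ is a *copy* of $\alpha$ under $g$ if it has the same predicate and $\gamma[i]=g(\alpha[i])$ whenever $\alpha[i]$ is rigid or belongs to $N$.

**Lemma 1.** *Let $\mathcal P$ be WS and $g:N\to F_j$. Suppose that $b(s)$ has a copy in $G_j$ for every $s\in N$. Let $\alpha\in C$ be such that every loose null at a sticky position of $\alpha$ belongs to $N$ or is born in $\alpha$. Then $\alpha$ has a copy $\gamma\in G_j$.*

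*If no null born in $\alpha$ belongs to $N$, then $\gamma$ can be chosen so that $\gamma[i]=\gamma[i']$ whenever $\alpha[i]=\alpha[i']$ is born in $\alpha$.*

Now let $h$ be a homomorphism from a Boolean CQ $q$ to $C$. Let $\mathcal L$ be the set of variables with loose values, and write $\beta_U=b(h(U))$ for $U\in\mathcal L$.

A *plan with $k$ levels* for $h$ is a relation $\rhd$ on $\mathcal L$, together with a map $\mathit{lev}:\mathcal L\to\{1,\dots,k\}$, that satisfies the following conditions.

- **(P1)** If $U\rhd V$, then $h(V)$ occurs in $\beta_U$.
- **(P2)** If $U$ and $V$, possibly equal, occur in a common atom of $q$, and $h(V)$ occurs in $\beta_U$, then $U\rhd V$.
- **(P3)** If $U\rhd V$, $U\rhd V'$, and $h(V')$ occurs in $\beta_V$, then $V\rhd V'$.
- **(P4)** If $U\rhd V$, then $\mathit{lev}(V)\le \mathit{lev}(U)$. The inequality is strict unless $\beta_U=\beta_V$.

**Example 1.** Take the rules of the Introduction and the query

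$$q\leftarrow \mathit{mentor}(\mathit{ann},Y_1),\ \mathit{mentor}(Y_1,Y_2),\ \mathit{mentor}(Z_1,Z_2).$$

Let $h$ send $Y_1,Y_2,Z_1,Z_2$ to $\zeta_1,\zeta_2,\zeta_2,\zeta_3$, where $\zeta_{i+1}$ is the mentor of $\zeta_i$. The match contains a chain of three nulls. However, the pairs $Y_2\rhd Y_1$ and $Z_2\rhd Z_1$, together with the reflexive pairs, form a plan with two levels. The plan ignores the accidental equality $h(Y_2)=h(Z_1)$. ∎

**Lemma 2.** *If $\mathcal P$ is WS and $h$ has a plan with $k$ levels, then $q$ holds in $G_k$.*

We can always take the largest relation allowed by (P1), with one level for each depth that occurs. This recovers the bound of [15]. The next theorem uses a much smaller plan.

**Theorem 1.** *For every WS set $\Sigma$ of arity at most $w$ and every CQ $q$ with $\mathrm{td}(q)\le t$,*

$$\mathrm{res}(q,\Sigma)\ \le\ \mathrm{tow}\big(t+1,\ w^3+2wt+w+2\big).$$

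*Proof (sketch):* Label each variable $U$ by the way in which the terms of $\beta_U$ occur in each other's birth atoms. The number of labels depends only on $w$. Bounded treedepth gives a map $r$ on the variables that has a small image and preserves both the labels and the pairs required by (P2).

The map $h\circ r$ need not be a match of $q$. We use it only to assign levels. We put $U\rhd V$ when the corresponding nulls are related in the same way under $h$ and under $h\circ r$. The labels guarantee (P3). □

**Corollary 1.** *Fix a WS set $\Sigma$ and a number $t$. From $D$ one can compute, in polynomial time, an instance $G$ with $q(G)=\mathit{ans}(q,(\Sigma,D))$ for all CQs $q$ of treedepth at most $t$. Whether a tuple is a certain answer to such a query is decidable in time polynomial in $|q|+|D|$.*

Equivalent queries need the same number of resumptions, so Theorem 1 can be applied to the core of $q$. It cannot be extended further.

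**Theorem 2.** *For every finite schema $\mathcal S$ there is a WS set $\Sigma_{\mathcal S}$, which uses auxiliary predicates, such that $\mathrm{res}(q,\Sigma_{\mathcal S})\ge \ell(q)-1$ for every core $q$ over $\mathcal S$. Hence, for a class $\mathcal Q$ of CQs over $\mathcal S$, the following are equivalent:*

*(i) the cores of the queries in $\mathcal Q$ have bounded treedepth;*

*(ii) for every WS set $\Sigma$, the number $\mathrm{res}(q,\Sigma)$ is bounded on $\mathcal Q$.*

*Proof (sketch):* The database describes $q$ and a longest path in it. The rules build a match of $q$ in which each variable of the path is born from its predecessor. Since $q$ is a core, every match contains such a chain, and each phase extends the chain by at most one step. □

## 4 A Tower of Resumptions

In this section we show that the tower in Theorem 1 is unavoidable. Let $\Sigma_T$ consist of the following five rules.

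$$\mathit{leaf}(X)\to \mathit{tree}(X).\qquad \mathit{tree}(X),\mathit{tree}(Y)\to\exists Z\ \mathit{node}(Z,X,Y).$$

$$\mathit{node}(Z,X,Y)\to \mathit{tree}(Z).\qquad \mathit{node}(Z,X,Y)\to e_0(Z,X).\qquad \mathit{node}(Z,X,Y)\to e_1(Z,Y).$$

No body repeats a variable, so $\Sigma_T$ is sticky. The databases in this section consist of $\mathit{leaf}$ atoms and, possibly, $\mathit{edge}$ atoms between leaves. The terms of the chase are then all the finite full binary trees over the leaves.

For a word $\alpha\in\{0,1\}^*$, let $x\cdot\alpha$ be the subtree of $x$ at address $\alpha$, if there is one. An *equation* $X\cdot\alpha=Y\cdot\gamma$ states that both sides are defined and equal. Here $X$ and $Y$ are variables or constants, possibly the same. The *length* of the equation is $|\alpha|+|\gamma|\ge1$.

An equation can be written as a path of $e_0$ and $e_1$ atoms. It can also be written with a much smaller treedepth.

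**Example 2.** To express $X\cdot 011=Y$, store the four trees visited on the way from $X$ to $Y$ inside a single tree $H$, at the addresses $00,01,10,11$:

$$\exists H\,\big(H\cdot00=X,\ \ H\cdot000=H\cdot01,\ \ H\cdot011=H\cdot10,\ \ H\cdot101=H\cdot11,\ \ H\cdot11=Y\big).$$

For a long equation, the new equations have logarithmic length. They share only one new variable, and the same step can be applied to each of them. ∎

**Lemma 3.** *Let $d\ge4$. Every equation $X\cdot\alpha=Y\cdot\gamma$ of length at most $2\,\mathrm{tow}(d-2)$ is equivalent, on the chase of $\Sigma_T$, to a CQ of treedepth at most $d$ with no free variables other than $X$ and $Y$. This CQ is computable in time polynomial in the length.*

For a graph $K$, let $D_K$ list the edges of $K$ as $\mathit{edge}$ atoms and its vertices as leaves.

**Theorem 3.** *Let $t\ge7$.*

*(a) Some Boolean CQ $q$ with $\mathrm{td}(q)\le t$ has $\mathrm{res}(q,\Sigma_T)\ge\mathrm{tow}(t-3)$.*

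*(b) Let $D$ consist of $n\ge1$ leaves. Every instance that satisfies the same Boolean CQs of treedepth at most $t$ as the chase of $(\Sigma_T,D)$ has at least $n^{\mathrm{tow}(t-2)}$ terms.*

*(c) Every constant-free Boolean CQ $p$ over $\mathit{edge}$ with at most $\mathrm{tow}(t-4)$ variables can be translated into a Boolean CQ $p^*$ with $\mathrm{td}(p^*)\le t$, such that $K\models p$ if and only if $(\Sigma_T,D_K)\models p^*$. The translation takes time polynomial in $|p|$, independently of $t$.*

*Proof (sketch):* One equation forces a tree to be very deep, which gives (a). A conjunction of equations prescribes all the leaves of a very deep tree, which gives (b). For (c), a single tree stores an assignment to all the variables of $p$. □

Part (b) applies to every instance on which the queries are evaluated unchanged, however it is computed. Part (c) has consequences for other methods. These include the hybrid algorithm of [15], which on a sticky program reduces to the rewriting of [8].

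**Corollary 2.** *Under $\Sigma_T$ and a fixed database, answering Boolean CQs $q$ of treedepth at most $\log^*|q|+O(1)$ is NP-hard. For every $t\ge7$, there is a Boolean CQ of treedepth at most $t$ whose first-order rewritings under $\Sigma_T$ all have at least $\mathrm{tow}(t-4)$ variables.*

## 5 Product-Free Programs

The tree $H$ of Example 2 exists because a rule of $\Sigma_T$ pairs arbitrary nulls. We now exclude such rules.

Call $\Sigma$ *product-free* if every rule has a body atom that contains all those frontier variables whose body occurrences are all at infinite-rank positions. Inclusion dependencies and weakly-acyclic sets are both WS and product-free.

**Theorem 4.** *Let $w\ge2$.*

*(a) If $\Sigma$ is WS, product-free and of arity at most $w$, then every CQ $q$ with $\ell(q)\le\ell$ satisfies*

$$\mathrm{res}(q,\Sigma)\le\binom{\ell+w-2}{w-1}.$$

*(b) There is a sticky set $\Sigma_w$ of arity $w$, with one atom in each body, that has the following property. For every $m\ge1$, some Boolean CQ $q$ whose graph is a tree has $\ell(q)\le 2(w-1)m+1$ and $\mathrm{res}(q,\Sigma_w)\ge (m/2)^{w-1}-1$.*

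*Proof (sketch):* Order the loose nulls by depth. In a product-free program, the earlier nulls that share an atom with a null $s$ all occur in $b(s)$, so they form a clique of size less than $w$. The levels of a plan can then be counted by a weak colouring number. For (b), the rules maintain $w-1$ registers, which act as the digits of a counter. □

For binary product-free programs, $\ell(q)$ resumptions therefore suffice. A query whose graph is a star needs at most three, whatever the number of its variables.

## 6 Conclusions

The number of resumptions needed by GroundWS is controlled by the treedepth of the core of the query. Bounded treedepth is necessary and sufficient for a bound that holds on all databases, under every WS rule set. The bound is a tower in general, and it is polynomial in the longest path for product-free programs of fixed arity.

**Efficiency.** Theorems 1 and 4 require no change to GroundWS. One may stop after the smallest of the applicable bounds, including $M_q$. The tower of Theorem 1 is of theoretical interest, whereas Theorem 4 gives small numbers for shallow queries over inclusion dependencies of low arity. In both cases, a grounding computed off-line serves queries with any number of variables.

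Two questions remain. For fixed $w\ge3$, our bounds place the height of the tower between $t-3$ and $t+\log^*t+O(1)$, and we have not determined it exactly. Also, Theorem 2 characterizes bounded resumption, and we do not claim that it characterizes tractability. Some classes of unbounded treedepth may still be answerable in polynomial time by other means.

## A Appendix

The chase is built in rounds. For $\alpha\in C\setminus D$, we fix a trigger that produces $\alpha$ in the earliest possible round, and we call it *the trigger of $\alpha$*. The nulls born in $\alpha$ are exactly the values of the existential variables of this trigger, and they do not occur in its body. Inductions on atoms of $C$ are on this round.

**Proof of Proposition 1.** (a) We show by induction that a term at a position of finite rank $i$ is rigid and has depth at most $i+1$. This is clear for constants. The value of a frontier variable comes from a body position of rank at most $i$, so the induction hypothesis applies to it.

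The value of an existential variable at such a position is rigid by definition. Because of the special edges, the frontier variables of its rule occur in the body only at positions of rank less than $i$. Their values are therefore rigid and have depth at most $i$, which bounds the depth of the new null. For fixed $\Sigma$, there are polynomially many terms of bounded depth.

(b) An unmarked variable occurs in the head, and only at sticky positions, since otherwise it would be marked. A variable at a sticky body position is unmarked. A repeated variable is unmarked or occurs at a finite-rank position, and in the latter case (a) applies.

(c) We show by induction that these nulls occur at sticky positions of $\alpha$. This is trivial if $\alpha=b(s)$. Otherwise $s$ occurs in a body atom of the trigger of $\alpha$. By induction, that atom has the nulls at sticky positions, and (b) carries them to sticky positions of $\alpha$. ∎

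**Proof of Lemma 1.** We use induction on $\alpha$. An atom of $D$ is a copy of itself. If $\alpha=b(s)$ with $s\in N$, a copy exists by assumption. In the remaining case, let $(\sigma,\theta)$ be the trigger of $\alpha$. No null born in $\alpha$ then belongs to $N$.

Suppose that a body variable $X$ occurs at a sticky position or is repeated, and that $\theta(X)$ is loose. By Proposition 1(b), $\theta(X)$ occurs at a sticky position of $\alpha$. It is not born in $\alpha$, so it belongs to $N$.

This has two consequences. First, the induction hypothesis applies to every atom of $\theta(\mathit{body}(\sigma))$, so each has a copy in $G_j$. Second, these copies have the same term $g(\theta(X))$ at all occurrences of a repeated variable $X$. They also retain the constants of the body. Hence they define a trigger $(\sigma,\theta')$ on $G_j$, with $\theta'(X)=g(\theta(X))$ for every body variable $X$ whose value $\theta(X)$ is rigid or in $N$.

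By (S), there is a homomorphism $\eta$ that fixes $F_j$ such that $\gamma=\eta(\theta'(\mathit{head}(\sigma)))$ belongs to $G_j$. We check that $\gamma$ is a copy of $\alpha$. Let $\alpha[i]$ be rigid or in $N$.

- If position $i$ of the head holds a constant or a frontier variable, then $\theta'(\mathit{head}(\sigma))[i]=g(\alpha[i])$. This term is in $F_j$, so $\eta$ fixes it.
- If it holds an existential variable, then $\alpha[i]\notin N$, so $\alpha[i]$ is rigid. By Proposition 1(a), all frontier values of $\theta$ are rigid. Hence $\theta'$ agrees with $\theta$ on the frontier, and $\theta'(\mathit{head}(\sigma))=\alpha$. Again $\eta$ fixes $\alpha[i]$.

Finally, $\gamma$ has the same term at all positions of any one existential variable. This is the last assertion of the lemma. ∎

**Proof of Lemma 2.** Write $U\approx V$ if $U\rhd V$ and $\beta_U=\beta_V$. By (P2), $\rhd$ is reflexive. If $U\approx V$ and $U\rhd V'$, then (P1) and (P3) give $V\rhd V'$. In particular $V\rhd U$. So $\approx$ is an equivalence relation, and equivalent variables have the same $\rhd$-successors. By (P4), they also have the same level.

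By induction on the level, we define a term $g(U)$ and an atom $\gamma_U\in G_{\mathit{lev}(U)-1}$ for each $U\in\mathcal L$, with the following property.

> **(I)** The atom $\gamma_U$ has the predicate of $\beta_U$ and agrees with $\beta_U$ wherever $\beta_U$ has a rigid term. Moreover, $\gamma_U[i]=g(V)$ whenever $U\rhd V$ and $\beta_U[i]=h(V)$.

Taking $V=U$ shows that $g(U)$ is a term of $G_{\mathit{lev}(U)-1}$.

Call $\mathcal W\subseteq\mathcal L$ *linked* if $V\rhd V'$ holds for all $V,V'\in\mathcal W$ such that $h(V')$ occurs in $\beta_V$. Suppose that $\mathcal W$ is linked, and that its members have level at most $j$ and satisfy (I). If $V,V'\in\mathcal W$ and $h(V)=h(V')$, then (I) for $V$ gives $g(V)=g(V')$. So $h(V)\mapsto g(V)$ is a well-defined map from $N=h(\mathcal W)$ to $F_j$. Under this map, (I) says that $\gamma_V$ is a copy of $\beta_V$. The assumptions of Lemma 1 on $N$ therefore hold in $G_j$.

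Consider now the $\approx$-class of a variable $U$ of level $j+1$, and let

$$\mathcal W=\{V : U\rhd V,\ V\not\approx U\}.$$

This set is linked by (P3), and its members have level at most $j$ by (P4). No null born in $\beta_U$ belongs to $h(\mathcal W)$.

Let $s$ be a loose null at a sticky position of $\beta_U$, and let $A$ be an atom of $q$ that contains $U$. By Proposition 1(c), $s$ occurs in $h(A)$. So $s=h(V)$ for a variable $V$ of $A$, and $U\rhd V$ by (P2). Hence $s$ is born in $\beta_U$ or belongs to $h(\mathcal W)$.

Lemma 1 now yields a copy $\gamma\in G_j$ of $\beta_U$. For each $V\approx U$, put $\gamma_V=\gamma$ and $g(V)=\gamma[i]$, where $\beta_U[i]=h(V)$. By the last assertion of Lemma 1, the choice of $i$ does not matter. Every $\rhd$-successor of $V$ is equivalent to $U$ or lies in $\mathcal W$, so (I) holds. This completes the induction.

Extend $g$ by $g(V)=h(V)$ for $V\notin\mathcal L$. Let $A$ be an atom of $q$, and let $\mathcal W$ be the set of its variables in $\mathcal L$. This set is linked by (P2), and every loose null of $h(A)$ belongs to $h(\mathcal W)$. By Lemma 1, $h(A)$ has a copy in $G_k$, and this copy is $g(A)$. So $g$ maps $q$ into $G_k$. ∎

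**Proof of Theorem 1.** Since $G_k\subseteq C$, only completeness needs proof. Substituting a certain answer for the answer variables does not change the graph of $q$. We may therefore assume that $q$ is Boolean and that $h$ maps it to $C$. If $\mathcal L$ is empty, Lemma 2 applies with $k=0$, so assume that it is not.

The *label* of $U\in\mathcal L$ consists of two sets:

- the positions $i$ such that $\beta_U[i]$ is born in $\beta_U$;
- the triples $(i,l,j)$ such that $\beta_U[i]$ is a null and $b(\beta_U[i])[l]=\beta_U[j]$.

There are at most $2^{w+w^3}$ labels. For $i\le w$, let $E_i(U,V)$ hold if $U,V\in\mathcal L$, possibly equal, occur in a common atom of $q$ and $\beta_U[i]=h(V)$.

*A map with a small image.* We follow the argument of [16]. Take an elimination forest of height at most $t$ for the subgraph induced by $\mathcal L$. The *colour* of $U$ consists of its label and the following information. For each $d\le t$ and $i\le w$, it records whether $E_i(U,V)$ and $E_i(V,U)$ hold, where $V$ is the $d$-th vertex on the path from the root to $U$, if there is one. There are at most $c=2^{w^3+w+2wt}$ colours.

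The *type* of $U$ is the pair formed by its colour and the set of the types of its children. Put $T_1=c$ and $T_{j+1}=c\,2^{T_j}$. There are at most $T_j$ types of vertices whose subtree has height at most $j$.

Select one root of each type that occurs among the roots. Recursively, for each selected vertex, select one child of each type that occurs among its children. At most $t\,T_t^{\,t}$ vertices are selected.

Define $r$ from the roots downwards. A root is sent to the selected root of its type. A child $V$ of $U$ is sent to the selected child of $r(U)$ that has the type of $V$. This child exists because $U$ and $r(U)$ have the same type.

The map $r$ preserves colours, and it sends the path from the root to $U$ onto the path from the root to $r(U)$. Any two variables related by $E_i$ lie on one such path. Hence $r$ preserves the labels and all the relations $E_i$.

*The plan.* Put $U\rhd V$ if there is an $i$ with

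$$\beta_U[i]=h(V)\qquad\text{and}\qquad \beta_{r(U)}[i]=h(r(V)).$$

List the distinct depths of the nulls in $h(r(\mathcal L))$ in increasing order. Let $\mathit{lev}(U)$ be the place of the depth of $h(r(U))$ in this list.

Condition (P1) is immediate, and (P2) holds because $r$ preserves each $E_i$.

For (P3), let $U\rhd V$ be witnessed by $i$, let $U\rhd V'$ be witnessed by $j$, and let $\beta_V[l]=h(V')$. Then $(i,l,j)$ belongs to the label of $U$, and hence to that of $r(U)$. This says that $\beta_{r(V)}[l]=h(r(V'))$. So $l$ witnesses $V\rhd V'$.

For (P4), let $U\rhd V$ be witnessed by $i$. Then $h(r(V))$ occurs in $\beta_{r(U)}$, so $\mathit{lev}(V)\le\mathit{lev}(U)$. If $\beta_U\ne\beta_V$, then $\beta_U[i]$ is not born in $\beta_U$. As $r$ preserves labels, $\beta_{r(U)}[i]$ is not born in $\beta_{r(U)}$, and the inequality is strict.

*The bound.* By Lemma 2, $t\,T_t^{\,t}$ resumptions suffice. Since $T_t\ge2^t$, we have $t\,T_t^{\,t}\le2^{4T_t}$. Since $c\le T_j$, we have $4T_{j+1}\le2^{4T_j}$. Therefore

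$$t\,T_t^{\,t}\le\mathrm{tow}(t,4c)=\mathrm{tow}(t+1,\,w^3+2wt+w+2).\qquad ∎$$

**Proof of Corollary 1.** Take $G=G_k$, where $k$ is the bound of Theorem 1. After substituting the tuple, evaluate $q$ on $G$ by recursion along an elimination forest of height at most $t$. Such a forest can be found in polynomial time for fixed $t$. The recursion holds the values of at most $t$ variables at any moment, so it takes time $|q|^{O(1)}|G|^{O(t)}$. ∎

**Proof of Theorem 2.** The set $\Sigma_{\mathcal S}$ contains the following rules, whose predicates are not in $\mathcal S$:

$$\mathit{name}(A)\to n(A,A).\qquad n(X,A),\,\mathit{next}(A,B),\,n(B,B)\to\exists Y\,s(X,Y,B).\qquad s(X,Y,B)\to n(Y,B).$$

For each $m$-ary $p\in\mathcal S$ and each $\Lambda\subseteq\{1,\dots,m\}^2$, it also contains the rule

$$\mathit{atom}_{p,\Lambda}(A_1,\dots,A_m)\ \wedge\ \bigwedge_{i\le m}n(X_i,A_i)\ \wedge\bigwedge_{(i,j)\in\Lambda}s(X_i,X_j,A_j)\ \to\ p(X_1,\dots,X_m).$$

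The variables $X_i$ are unmarked, since $p$ occurs in no body. Every other repeated variable occurs in a $\mathit{next}$ atom or an $\mathit{atom}_{p,\Lambda}$ atom, at a position of rank $0$. So $\Sigma_{\mathcal S}$ is WS. The positions $n[1]$ and $s[2]$ lie on a cycle with a special edge, so all nulls are loose.

Let $q$ be a core, and let $V_1,\dots,V_\ell$ be a longest path in its graph, where we may assume $\ell\ge2$. Regard the variables of $q$ as new constants. Let $D$ consist of:

- $\mathit{name}(a)$ for every term $a$ of $q$;
- $\mathit{next}(V_u,V_{u+1})$ for $u<\ell$;
- $\mathit{atom}_{p,\Lambda}(\bar a)$ for every atom $p(\bar a)$ of $q$, where $\Lambda$ is the set of all $(i,j)$ such that $(a_i,a_j)=(V_u,V_{u+1})$ for some $u$.

The tuple of answer variables is then a certain answer. To see this, send $V_1$ and all terms outside the path to themselves. Send $V_{u+1}$ to the null created by the second rule when $X$ is the image of $V_u$ and $B=V_{u+1}$.

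Suppose that this answer is obtained in $G_k$ through a homomorphism $h$. Let $\nu$ fix the constants and send a null born in $s(x,y,b)$ to $b$. Then $n(x,a)\in C$ implies $\nu(x)=a$, so $\nu$ maps every $\mathcal S$-atom of $C$ to an atom of $q$. Hence $\nu\circ h$ is a homomorphism from $q$ to itself that fixes its constants and answer variables.

Since $q$ is a core, $\nu\circ h$ is an automorphism. After composing $h$ with its inverse, we may assume that $\nu\circ h$ is the identity. Take an atom $p(\bar a)$ of $q$ that contains $V_u$ and $V_{u+1}$. Its image under $h$ must have been derived from $\mathit{atom}_{p,\Lambda}(\bar a)$. Therefore $h(V_{u+1})$ is born from $h(V_u)$, and $h(V_\ell)$ has depth at least $\ell-1$.

On the other hand, $n(b,b)$ is derived before any null $y$ with $\nu(y)=b$ is created. So the atom $n(y,b)$ is discarded until $y$ is frozen. By induction on $j$, all terms in $n$-atoms of $G_j$ have depth at most $j$. The same then holds for the terms in $\mathcal S$-atoms of $G_j$. Hence $k\ge\ell-1$.

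Finally, (i) implies (ii) by Theorem 1. Condition (ii), applied to $\Sigma_{\mathcal S}$, bounds the longest paths of the cores, and this bounds their treedepth. ∎

**Proof of Lemma 3.** An equation of length $n\le15$ is expressed by a path of $n$ atoms over $e_0$ and $e_1$. It has $n-1$ existential variables, and its treedepth is at most $4$.

Let the length be $n>15$, and write $\alpha=a_1\cdots a_p$ and $\gamma=c_1\cdots c_{p'}$. Put $m=\lceil\log(n+1)\rceil$. Choose words $\xi_0,\dots,\xi_p$ and $\upsilon_0,\dots,\upsilon_{p'}$ in $\{0,1\}^m$, all distinct except that $\xi_p=\upsilon_{p'}$. This requires $n+1$ words. Replace the equation by the following conjunction, in which $H$ is existentially quantified:

$$H\cdot\xi_0=X,\qquad H\cdot\xi_{i-1}a_i=H\cdot\xi_i\quad(1\le i\le p),$$

$$H\cdot\upsilon_0=Y,\qquad H\cdot\upsilon_{i-1}c_i=H\cdot\upsilon_i\quad(1\le i\le p').$$

These equations imply $X\cdot\alpha=H\cdot\xi_p=H\cdot\upsilon_{p'}=Y\cdot\gamma$. Conversely, suppose that the original equation holds. The chase contains every tree, so it contains a tree $H$ with $X\cdot a_1\cdots a_i$ at address $\xi_i$ and $Y\cdot c_1\cdots c_i$ at address $\upsilon_i$, for all $i$. This tree satisfies the conjunction.

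There are $n+2$ new equations, each of length at most $2m+1<n$. Translate them recursively, with disjoint sets of existential variables. Placing $H$ above their elimination forests increases the height by one. Since the length drops from $n$ to $O(\log n)$ at each step, the construction takes polynomial time.

Put $n_4=15$ and $n_{d+1}=2^{(n_d-1)/2}-1$. If $n\le n_{d+1}$, then $2m+1\le n_d$. By induction, an equation of length at most $n_d$ is translated with treedepth at most $d$.

The numbers $y_d=(n_d-5)/2$ satisfy $y_4=5$ and $y_{d+1}=2^{y_d+1}-3\ge2^{y_d}$. Hence $y_d\ge\mathrm{tow}(d-2)$, and $n_d\ge2\,\mathrm{tow}(d-2)$. ∎

**Proof of Theorem 3.** In the queries below, each equation stands for its translation by Lemma 3.

(a) Let $D=\{\mathit{leaf}(a)\}$ and $M=\mathrm{tow}(t-3)+1$. The query $\exists Z\,(Z\cdot0^M=a)$ has treedepth at most $t$, by Lemma 3 with $d=t-1$. It holds in the chase, and every match sends $Z$ to a term of depth at least $M$.

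All nulls are loose, and $\mathit{tree}(a)$ is derived before any null is created. So $\mathit{tree}(s)$ is discarded as long as the null $s$ is not frozen. By induction, the terms of $G_k$ have depth at most $k+1$. If the query holds in $G_k$, then $k\ge M-1$.

(b) Let $M=\mathrm{tow}(t-3)$. For each map $\varphi$ from $\{0,1\}^M$ to the leaves, consider the query

$$\exists Z\ \bigwedge_{\xi\in\{0,1\}^M} Z\cdot\xi=\varphi(\xi).$$

It has treedepth at most $t$ and holds in the chase. So it holds in the given instance $J$, with some value $z_\varphi$ for $Z$.

Suppose that $z_\varphi=z_\psi$, although $\varphi(\xi)\ne\psi(\xi)$ for some $\xi$. Then $J$ satisfies

$$\exists Z\,\big(Z\cdot\xi=\varphi(\xi)\ \wedge\ Z\cdot\xi=\psi(\xi)\big).$$

This query has treedepth at most $t$ and fails in the chase, which is a contradiction. So $J$ has at least $n^{2^M}=n^{\mathrm{tow}(t-2)}$ terms.

(c) Let $V_1,\dots,V_m$ be the variables of $p$. Give them distinct addresses $\xi_1,\dots,\xi_m$ of length $\max(1,\lceil\log m\rceil)\le\mathrm{tow}(t-5)$, and put

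$$p^*=\exists Z\bigwedge_{\mathit{edge}(V_i,V_j)\in p}\exists X\,\exists Y\,\big(Z\cdot\xi_i=X\ \wedge\ Z\cdot\xi_j=Y\ \wedge\ \mathit{edge}(X,Y)\big).$$

Each conjunct has its own variables $X$ and $Y$. Apply Lemma 3 with $d=t-3$. Placing $Z$, and then the variables $X$ and $Y$ of each conjunct, above the forests of its equations gives height at most $t$.

A match of $p^*$ yields the match $V_i\mapsto Z\cdot\xi_i$ of $p$ in $K$. Conversely, any match of $p$ can be stored at the addresses $\xi_i$ of a tree, which gives a match of $p^*$. ∎

**Proof of Corollary 2.** Apply Theorem 3(c) with the least admissible $t$, which is $\log^*m+O(1)$ for a query with $m$ variables. If $K$ is the undirected triangle, deciding $K\models p$ is 3-colourability. This gives NP-hardness.

Now let $p$ ask for a clique on $m=\mathrm{tow}(t-4)$ vertices. A rewriting of $p^*$ must distinguish $D_{K_m}$ from $D_{K_{m-1}}$, where the vertices of the two loopless complete graphs are chosen to avoid its constants. By the pebble game, these databases agree on all first-order sentences with fewer than $m$ variables. ∎

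**Proof of Theorem 4.** (a) We use the following result of Grohe et al. [10], stated as Theorem 2.1 in [11] for orders of elimination width at most $d$.

> Let the vertices of a finite graph be linearly ordered so that the earlier neighbours of each vertex form a clique of size at most $d$. Then, for every vertex $x$, there are at most $\binom{e+d}{d}$ vertices $y$ that are reachable from $x$ by a path of at most $e$ edges on which $y$ is the earliest vertex.

We first claim that, if loose nulls $s$ and $s'$ occur in $\alpha\in C$ and $s'$ is no deeper than $s$, then $s'$ occurs in $b(s)$. This is trivial if $s$ is born in $\alpha$. Otherwise neither null is born in $\alpha$. Both are then values of frontier variables of the trigger of $\alpha$. By Proposition 1(a), these variables occur in the body only at infinite-rank positions. As $\Sigma$ is product-free, $s$ and $s'$ occur in one body atom, and the claim follows by induction.

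As before, let $q$ be Boolean and let $h$ map it to $C$. Write $\delta(U)$ for the depth of $h(U)$. Let $Q_U$ be the connected component of $U$ in the subgraph induced by $\{V\in\mathcal L:\delta(V)\ge\delta(U)\}$.

Put $U\rhd V$ if $h(V)$ occurs in $\beta_U$, and $V$ belongs to $Q_U$ or is adjacent to it. Put

$$\mathit{lev}(U)=\big|\{\delta(V) : V\in\mathcal L,\ Q_U\subseteq Q_V\}\big|.$$

Conditions (P1) and (P2) are immediate. If $U\rhd V$, then $\delta(V)\le\delta(U)$, and hence $Q_U\subseteq Q_V$. Any variable that belongs to $Q_U$ or is adjacent to it therefore also belongs to $Q_V$ or is adjacent to it. This gives (P3).

The inclusion also gives $\mathit{lev}(V)\le\mathit{lev}(U)$. If $\beta_U\ne\beta_V$, then $\delta(V)<\delta(U)$. In that case the depth $\delta(U)$ is counted for $U$ and not for $V$, since all depths counted for $V$ are at most $\delta(V)$. This gives (P4).

Let $\Gamma$ be the graph on $h(\mathcal L)$ in which two nulls are adjacent if they occur in a common atom of $C$. Order it by depth, breaking ties arbitrarily. By the claim, the earlier neighbours of a vertex $s$ all occur in $b(s)$. They therefore form a clique of size at most $w-1$.

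Suppose that $Q_U\subseteq Q_V$. Then $Q_V$ contains a path from $U$ to $V$ with at most $\ell-1$ edges. Its image under $h$ is a walk in $\Gamma$, possibly with stationary steps, on which the least depth is $\delta(V)$. Cut this walk at its earliest vertex and shorten it to a path. We obtain a vertex of depth $\delta(V)$ that is counted by the quoted result, with $x=h(U)$, $e=\ell-1$ and $d=w-1$.

Different depths give different vertices. Hence $\mathit{lev}(U)\le\binom{\ell+w-2}{w-1}$, and Lemma 2 applies.

(b) Put $d=w-1$. For $1\le i,j\le d$, the set $\Sigma_w$ contains the rules

$$\mathit{start}(X)\to \mathit{reg}(X,\dots,X).\qquad \mathit{reg}(X_1,\dots,X_d)\to\exists Z\ \mathit{step}_j(Z,X_1,\dots,X_d).$$

$$\mathit{step}_j(Z,X_1,\dots,X_d)\to \mathit{reg}(Z,\dots,Z,X_{j+1},\dots,X_d).$$

$$\mathit{step}_j(Z,X_1,\dots,X_d)\to \mathit{mark}_j(Z).\qquad \mathit{step}_j(Z,X_1,\dots,X_d)\to e_i(Z,X_i).$$

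No body repeats a variable, so $\Sigma_w$ is sticky. All its nulls are loose.

Let $D=\{\mathit{start}(a)\}$. Identify $a$ with the empty word, and identify each null with the word over $\{1,\dots,d\}$ that lists the steps leading to it. Depth is then length.

Let $\pi_i(z)$ be the longest prefix of $z$ that is empty or ends in a letter at least $i$. The $\mathit{reg}$ atoms of the chase are the atoms $\mathit{reg}(\pi_1(z),\dots,\pi_d(z))$. The null $zj$ satisfies $\mathit{mark}_j$ and no other mark, and its only $e_i$-successor is $\pi_i(z)$.

*The query.* Let $q_1(Z)$ be the empty conjunction. For $j\le d$, put

$$q_{j+1}(U_0)=\exists U_1\cdots\exists U_m\ \bigwedge_{i=1}^m\big(e_j(U_{i-1},U_i)\wedge \mathit{mark}_j(U_i)\wedge q_j(U_i)\big),$$

with fresh variables in each copy of $q_j$. The graph of $q=\exists Z\,q_{d+1}(Z)$ is a tree whose branches from $Z$ have at most $dm$ edges. So $\ell(q)\le2dm+1$.

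Let $W_1$ be the empty word and $W_{j+1}=(W_j\,j)^m$. By induction, $q_j$ holds of every word that ends in $W_j$ followed by one more letter. So $q$ holds in the chase.

Conversely, we claim that every null satisfying $q_j$ has a suffix of length $m^{j-1}$ in which all letters but the last are smaller than $j$. This is trivial for $j=1$.

Consider a match of $q_{j+1}$, and identify the variables with their values. For $i\ge1$, the word $U_i$ is a proper prefix of $U_{i-1}$ and ends in $j$. All letters strictly between their ends are smaller than $j$. By induction, $|U_i|-|U_{i+1}|\ge m^{j-1}$ for $1\le i<m$. Also, the last $m^{j-1}$ letters of $U_m$ exist and are at most $j$. Hence the last letter of $U_0$ is preceded by at least $m^j$ consecutive letters that are at most $j$. This proves the claim.

In particular, every match of $q$ sends $Z$ to a null of depth at least $m^d$.

*The grounding.* Consider a null created in some phase. Let $z_0$ be its longest prefix that was present before this phase, and let $z_1,\dots,z_n$ be its longer prefixes. The $\mathit{reg}$ atoms of $z_1,\dots,z_{n-1}$ were all added in this phase, so they are pairwise non-isomorphic over the fixed terms.

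Each of these atoms has unfrozen nulls in its first $u$ positions, for some $1\le u\le d$, and has $\pi_i(z_0)$ in each position $i>u$. Its isomorphism type is determined by $u$ and by which neighbouring entries among the first $u$ are equal. There are $\sum_{u=1}^d2^{u-1}=2^d-1$ possibilities, so $n\le2^d$.

It follows that the terms of $G_k$ have depth at most $2^d(k+1)$. If $q$ holds in $G_k$, then $k\ge(m/2)^d-1$. ∎
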